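\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lw}{\mathcal{L}_{\mathbf{w}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Matching Local Minima via Tied Gates:\\
A Short Proof of the $D$-Gating Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$D$-Gating multiplies each group of weights by $D-1$ scalar gates and applies
weight decay to all factors. Kolb, Frost, Bischl and R\"ugamer showed that the
local minimizers of this objective correspond to those of the loss with the
non-smooth $L_{2,2/D}$ group penalty. We give a simpler proof. Set each gate
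equal, up to sign, to the norm of the vector it multiplies. The gated objective
then becomes the group-penalized objective in different coordinates, and a change
of coordinates preserves local minimizers. The whole argument takes one
derivative in one variable and one substitution. It treats active and vanishing
groups together, covers every depth and all group sizes, and assumes nothing
about the loss.
\end{abstract}

\section{Introduction}

Group penalties remove whole neurons, filters or attention heads from a network,
but they are not differentiable at the sparse points they are designed to find.
One remedy is to factorize the weights and penalize the factors smoothly. Since
training is a local search, this is only safe if the factorization neither
creates nor destroys local minima. The main theorem of Kolb et
al.~\cite[Theorem~1]{gating} gives this guarantee for $D$-Gating.

\paragraph{Lifting weights to factors}
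The harder half of the theorem is that no new local minima appear. The proof
in~\cite{gating} takes an arbitrary weight near the candidate solution and solves
for factors that multiply to it, have equal magnitudes, and lie near the given
factors. The gates are signed roots, and the remaining factor is obtained by
dividing by them. Both formulas need a separate clause for vanishing groups.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Research question:} Does the full
equivalence follow from the balance equations alone, with no separate
construction of factors for nearby weights?}}
\end{center}

\subsection{Related literature}

\paragraph{Matching minima}
The link between factorization and sparse penalties goes back to
Grandvalet~\cite{grandvalet} and Hoff~\cite{hoff}; group versions of any depth
appear in Tibshirani~\cite{tibshirani}. For scalar factors, Hoff transfers local
minimizers in one direction by appealing to openness of the product map. That
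step needs a supplement: openness provides some nearby factorization, while the
two objectives agree only at balanced ones. Ziyin and Wang~\cite{spred} treat
local minimizers for two scalar factors, and global minimizers for groups with
one gate. Scalar factors of any depth are covered in~\cite{dwf}. The general
framework of~\cite{smoothing} transfers local minimizers under a list of
hypotheses, including lower hemicontinuity of the set of optimal factorizations.
This is the lifting property above, and it has to be verified for each
parametrization.

\paragraph{Power parametrizations}
Our change of variables is a group-wise form of the map $u\mapsto u|u|^{D-1}$,
used as a training method by Schwarz et al.~\cite{powerprop}. Powers and shared
factors are also studied in~\cite{smoothing}. Closest to our use of the map, Xu
et al.~\cite[Lemma~3.1]{rewa} pass from balanced scalar factors to a single odd
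power and obtain one direction of the unstructured equivalence.

\subsection{Our contributions}
We prove the theorem of~\cite{gating} in full by reading the balance equations as
a \emph{definition} of the gates. The hard direction then consists of restricting
a function to a subset and changing variables. The same two lemmas also give the
other direction. Two ingredients are standard: rescaling a pair of factors to
show that they are balanced (cf.~\cite{spred,dwf,gating}), and the closing chain
of inequalities in the easy direction, which is the one in~\cite{gating}. The
complete proof is in Appendices~\ref{app:balance}--\ref{app:main} and uses no
result from the cited papers.

\section{Problem statement}

Fix an integer $D\ge2$ and $\lambda>0$. The weights are split into groups,
$w=(w_1,\dots,w_J)\in\R^{p_1}\times\dots\times\R^{p_J}=\R^p$, and $\norm{\cdot}$
is the Euclidean norm. Let $\Loss_0:\R^p\to\R$ be any function. The
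$L_{2,2/D}$-penalized objective is
\begin{equation}\label{eq:sparse}
  \Lw(w)=\Loss_0(w)+\lambda\sum_{j=1}^J\norm{w_j}^{2/D}.
\end{equation}
Local minimizers are not required to be strict.

\section{$D$-Gating with tied gates}

\subsection{Gating variables and objective}

\begin{definition}[$D$-Gating, after~\cite{gating}]
Let $x=(\omega,\Gamma)$ consist of primary weights $\omega\in\R^p$ and gates
$\Gamma=(\gamma_{j,d})\in\R^{J\times(D-1)}$, so that
$\norm{x}^2=\norm{\omega}^2+\norm{\Gamma}_F^2$. The effective weight $K(x)$ and
the gated objective are given by
\begin{equation}\label{eq:gated}
  K(x)_j=\omega_j\prod_{d=1}^{D-1}\gamma_{j,d},
  \qquad
  \Loss(x)=\Loss_0(K(x))+\frac{\lambda}{D}\norm{x}^2 .
\end{equation}
We call $x$ a \emph{representation} of $K(x)$. It is \emph{balanced} if
$|\gamma_{j,d}|=\norm{\omega_j}$ for all $j$ and $d$.
\end{definition}

The $D$ magnitudes in group $j$ multiply to $\norm{K(x)_j}$. At a balanced point
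each therefore equals $\norm{K(x)_j}^{1/D}$, which is the balancedness condition
of~\cite{gating}.

\subsection{Tying the gates}

\begin{definition}[Tied gates]
For a sign pattern $s\in\{-1,1\}^{J\times(D-1)}$ and $\omega\in\R^p$, put
\[
  T_s(\omega)=\bigl(\omega,\ (s_{j,d}\norm{\omega_j})_{j,d}\bigr),
  \qquad h_s=K\circ T_s:\R^p\to\R^p .
\]
\end{definition}

Each $T_s$ is continuous, and the balanced points are exactly the points
$T_s(\omega)$.

\section{Theoretical results}

As in~\cite{gating}, ungated parameters $v$ are left out of the notation. To
include them, let $K$, $T_s$ and $h_s$ act as the identity on $v$, and keep $v$
out of the penalties. The proofs do not change.

\subsection{Balancedness and change of variables}

The first lemma tells us that the gates may be tied.

\begin{lemma}[Balancedness]\label{lem:balance}
If $x$ locally minimizes the norm among the representations of $K(x)$, then $x$
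is balanced.
\end{lemma}

The second identifies the problem that remains once they are.

\begin{lemma}[Tying is a change of variables]\label{lem:tie}
For every $s$, the map $h_s$ is a homeomorphism of $\R^p$, and
\[
  \Loss\circ T_s=\Lw\circ h_s .
\]
In particular, $\Loss(x)=\Lw(K(x))$ whenever $x$ is balanced.
\end{lemma}

\subsection{Equivalence of the two problems}

Together the lemmas yield both assertions of~\cite[Theorem~1]{gating}.

\begin{theorem}[Matching local minima]\label{thm:main}
A point $\hat x$ is a local minimizer of $\Loss$ if and only if $\hat x$ is
balanced and $\hat w=K(\hat x)$ is a local minimizer of $\Lw$. In that case
$\Loss(\hat x)=\Lw(\hat w)$.
\end{theorem}

Every weight has a balanced representation, because $h_s$ is onto. The
correspondence stated after the theorem in~\cite{gating} follows at once.

\begin{corollary}[Bijection of solutions]
Identify local minimizers of $\Loss$ that have the same effective weight. Then
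$K$ is a bijection from the resulting classes onto the local minimizers of $\Lw$.
\end{corollary}

The hypothesis $\lambda>0$, which enters~\cite{gating} through its Lemma~1,
cannot be dropped. Take $\lambda=0$, a single group of size two, and
$\Loss_0(a,b)=(1+a^2-b^2)^2$. Near $\omega=(1,0)$, $\Gamma=0$, every effective
weight $(a,b)$ has $|a|\ge|b|$, so this point is a local minimizer of $\Loss$
with value $1$. Its effective weight is $0$, yet $\Loss_0(0,b)<1$ for $0<|b|<1$.

\subsection{Other penalties on the factors}

The following extension is not needed for Theorem~\ref{thm:main}. It shows that
the method does not depend on having formulas for the factors in terms of $w$, or
for the induced penalty.

\begin{proposition}[General factor penalties]\label{prop:general}
Let $\rho_0,\dots,\rho_{D-1}:[0,\infty)\to[0,\infty)$ be continuously
differentiable, with each $\psi_d(r)=r\rho_d'(r)$ strictly increasing and
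unbounded. Replace the penalty in~\eqref{eq:gated} by
\[
  P(x)=\sum_{j=1}^J\Bigl(\rho_0(\norm{\omega_j})
       +\sum_{d=1}^{D-1}\rho_d(|\gamma_{j,d}|)\Bigr)
\]
and the penalty in~\eqref{eq:sparse} by $\min\{P(x):K(x)=w\}$. Call $x$ balanced
if $\psi_d(|\gamma_{j,d}|)=\psi_0(\norm{\omega_j})$ for all $j$ and $d$. Then
Theorem~\ref{thm:main} remains true.
\end{proposition}

For example, each of the $D$ factors may carry its own elastic-net penalty
$\rho_d(r)=a_dr+b_dr^2$, with $a_d\ge0$ and $b_d>0$.

\section{Discussion}

The simplification comes from describing balanced points by their primary weights
instead of their effective weights. Compared with the proof in~\cite{gating},
this and the exact rescaling in Lemma~\ref{lem:balance} save three pieces of
work.
\begin{enumerate}
\item There is no case-wise lift whose product, balancedness and continuity must
be checked. The map $T_s$ is balanced and continuous by definition, and all that
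is left to invert is the power $r\mapsto r^D$ of a length. The lift
of~\cite{gating} can be recovered afterwards as $T_s\circ h_s^{-1}$.
\item The AM--GM inequality, its equality case and the misalignment function are
not needed. The objectives agree at balanced points by substitution, and the
inequality between them is a second use of Lemma~\ref{lem:balance}, as in the
classical extremal proof of AM--GM.
\item No stationarity condition or first-order approximation of the loss is used,
so $\Loss_0$ need not even be continuous.
\end{enumerate}

\paragraph{Limitations and future work}
Tied gates are a device for the proof; the maps $T_s$ are not smooth, and we do
not propose to train with them. We do not revisit the separate results
of~\cite{gating} on training dynamics. Our argument uses that all factors but one
in each group are scalars. For products of matrices, balanced factors are no
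longer unique up to signs, and it would be interesting to find an equally short
treatment.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

\begin{proof}
Fix $j$ and $d$. For $t>0$, replacing $(\omega_j,\gamma_{j,d})$ by
$(t\omega_j,\gamma_{j,d}/t)$ leaves $K(x)$ unchanged. Hence
$t^2\norm{\omega_j}^2+t^{-2}\gamma_{j,d}^2$ has a local minimum at $t=1$, and its
derivative there, $2(\norm{\omega_j}^2-\gamma_{j,d}^2)$, is zero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

\begin{proof}
Up to a fixed sign, $h_s$ acts on each group by $u\mapsto\norm{u}^{D-1}u$. This
map keeps directions and sends length $r$ to $r^D$. Its inverse keeps directions
and sends $r$ to $r^{1/D}$. Both are continuous, also at the origin since these
lengths tend to $0$ with $r$. So $h_s$ is a homeomorphism. Substituting
$\norm{T_s(\omega)}^2=D\norm{\omega}^2$ and
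$\norm{h_s(\omega)_j}^{2/D}=\norm{\omega_j}^2$ gives
\[
  \Loss(T_s(\omega))=\Loss_0(h_s(\omega))+\lambda\norm{\omega}^2
  =\Lw(h_s(\omega)). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\hat x$ be a local minimizer of $\Loss$. The loss term is the same for all
representations of $\hat w$, and $\lambda>0$, so $\hat x$ is balanced by
Lemma~\ref{lem:balance}. Write $\hat x=T_s(\hat\omega)$. As $T_s$ is continuous,
$\hat\omega$ is a local minimizer of $\Loss\circ T_s=\Lw\circ h_s$. As $h_s$ is a
homeomorphism, $\hat w=h_s(\hat\omega)$ is a local minimizer of $\Lw$.

Conversely, let $\hat x$ be balanced and let $\hat w$ be a local minimizer of
$\Lw$. For any $x$, the representations of $K(x)$ form a nonempty closed set, so
one of them, say $y$, has least norm. By Lemma~\ref{lem:balance}, $y$ is
balanced. For $x$ near $\hat x$, Lemma~\ref{lem:tie} and the continuity of $K$
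now give
\[
  \Loss(x)\ \ge\ \Loss(y)=\Lw(K(x))\ \ge\ \Lw(\hat w)=\Loss(\hat x). \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Along the curve of Appendix~\ref{app:balance}, the derivative of $P$ at $t=1$ is
$\psi_0(\norm{\omega_j})-\psi_d(|\gamma_{j,d}|)$. So Lemma~\ref{lem:balance}
holds with $P$ in place of the norm. Since $\rho_d'(r)\ge1/r$ for large $r$, the
continuous function $P$ tends to infinity with $\norm{x}$. It therefore attains
its minimum on the representations of any $w$, which form a nonempty closed set.

Each $\psi_d$ is an increasing homeomorphism of $[0,\infty)$. Hence so are
$g_d=\psi_d^{-1}\circ\psi_0$ and $H(r)=r\prod_{d=1}^{D-1}g_d(r)$. Define $T_s$ by
$\gamma_{j,d}=s_{j,d}\,g_d(\norm{\omega_j})$. The balanced points are again
exactly the points $T_s(\omega)$, and $h_s=K\circ T_s$ is a homeomorphism as in
Appendix~\ref{app:tie}, with $H(r)$ in place of $r^D$. All balanced
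representations of $w$ satisfy $\norm{\omega_j}=H^{-1}(\norm{w_j})$, so they
share one value of $P$. This value is the minimum, because a minimizer is
balanced. Thus Lemma~\ref{lem:tie} holds too, and Appendix~\ref{app:main} applies
with $P$ in place of the norm.
\end{proof}

\end{document}
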